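\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem*{published}{Published Statement}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}_{sup}}
\newcommand{\Lh}{\widehat{\mathcal{L}}_{sup}}
\newcommand{\Lp}{\widehat{\mathcal{L}}_{pre}}

\title{Towards a Simple Analysis of Multitask Finetuning\\ via One Example per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finetuning on auxiliary tasks is a common way to prepare a pretrained model for a task with few labels. The main theorem of Xu et al.\ (2024) bounds the resulting target error in terms of task diversity and consistency. In this paper, we look for a simple proof of that bound. We find that the theorem is false as printed. It needs a lower bound on the number of samples per task, and a lower bound on one of its Lipschitz parameters. With these two corrections, we prove the published conclusion with the published constants, and we remove its condition on the total sample size. The proof applies one short comparison lemma twice and one concentration inequality once. Counterexamples show that neither correction can be weakened by more than an absolute constant factor.
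\end{abstract}

\section{Introduction}

A pretrained representation often transfers better to a new task after it has been finetuned on several related tasks. \citet{xu2024} proposed an explanation. Their main result (Theorem 3.2 there) considers $M$ finetuning tasks with $m$ samples each. It states that if these tasks are diverse and consistent with the target, and both $M$ and $Mm$ are large, then a small finetuning loss implies a small target error.

The published argument uses one uniform convergence bound over tasks and another over samples. Each is followed by a vector contraction, and a further lemma about gradient descent handles the hypothesis class. The bound over samples is not valid. It is a bound for a single linear head and i.i.d.\ examples, but it is applied to $M$ separately fitted heads and to examples grouped by task (Appendix C.1.2 there). The statement itself fails for these reasons, so no proof of the printed version exists.

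In this paper, we avoid the pooled sample altogether. Our key observation is that changing the representation moves the training loss of a task by at most an \emph{average} over its examples. An average is an expectation over one random example, and the usual proof of the contraction inequality lets this expectation pass through the supremum. An entire task, with its fitted head, therefore costs no more complexity than a single input.

We make two contributions. \textit{Positively}, we give a one-page proof of the corrected theorem (Section~\ref{sec:theory}), which cites only the inequalities of Khintchine and McDiarmid. It needs no condition on $Mm$, no union bound, and no analysis of the optimizer. \textit{Negatively}, we show that both corrections are necessary up to constants (Section~\ref{sec:case}).

\subsection{Related Work}

The setting is that of \citet{xu2024}, who combine the latent class model of \citet{arora2019} with the task diversity of \citet{tripuraneni2020}. We keep their final step, from average loss to target loss. We know of no other proof or correction of their theorem.

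The closest work is on learning to learn \citep{baxter2000}. We take from \citet{maurer2009}, \citet{mpr2016} and \citet[Section 3.3]{maurer2016} the plan of treating the sample of a task as one observation and estimating the head with the representation fixed. A term of order $1/\sqrt m$ already appears there. Applied here, the Gaussian or vector contraction in the latter two papers gives the complexity of all $Mm$ inputs divided by $M\sqrt m$. The hypotheses of Xu et al.\ do not control that quantity, which can be $\sqrt m$ times larger than the one we obtain. Bounds that control all heads simultaneously rely on Gaussian chain rules \citep{mpr2016,tripuraneni2020}, which we do not need.

Our comparison lemma follows the term-by-term proof of contraction by \citet{meir2003}, and the use of Khintchine's inequality in that proof is due to \citet{maurer2016}. Our changes are to let the auxiliary randomness also select an example, and to absorb symmetrization into the same step. \citet{balcan2025} use a related generalization of contraction for tuning regression across tasks. Our first counterexample is a margin version of the familiar fact that a head can fit a task with too few samples \citep[see, e.g.,][]{aliakbarpour2024}.

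\section{Background: The Multitask Finetuning Objective}

\textbf{Pretraining.} Let $\Phi$ be a class of representations $\phi:\mathcal X\to\mathbb R^d$. We fix the pretraining sample, which is independent of the finetuning data, and write $\Lp$ for its empirical loss. Pretraining reaches loss at most $\epsilon_0>0$. Define
\[
\Phi(a):=\{\phi\in\Phi:\Lp(\phi)\le a\}.
\]
We use only that these classes increase with $a$, so the type of pretraining plays no role.

\textbf{Adaptation.} A binary task $\T$ has a distribution $\D_\T$ on $\mathcal X\times\{\pm1\}$. For a margin loss $\ell(v,y)=\ell_u(yv)$, put
\[
\Ls(\T,\phi):=\min_{\|w\|\le B}\ \E_{(x,y)\sim\D_\T}\,\ell(w^\top\phi(x),y).
\]
All vector norms are Euclidean.

\textbf{Multitask Finetuning.} Given samples $S_1,\dots,S_M$ of size $m$ from $M$ tasks, finetuning seeks a small value of
\[
\Lh(\phi):=\frac1M\sum_{i=1}^M h_\phi(S_i),
\qquad\text{where}\quad
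h_\phi\big((x_j,y_j)_{j=1}^m\big):=\min_{\|w\|\le B}\frac1m\sum_{j=1}^m\ell(w^\top\phi(x_j),y_j).
\]

\section{Theoretical Analysis: A Corrected Guarantee}\label{sec:theory}

We fix the model, recall the published statement, and then give our results.

\textbf{Data Distributions.} A finite set $\C$ of latent classes carries a distribution $\eta$, and each class has a distribution over inputs. Let $\tau<1$ be the probability that two draws from $\eta$ coincide. A task $\T\sim\zeta$ consists of two such draws conditioned to be distinct, labeled $\pm1$ and weighted equally. The finetuning tasks $\T_i\sim\zeta$ and their samples $S_i\sim\D_{\T_i}^m$ are independent across $i$. Target tasks use classes from a set $\C_0$.

Let $\mu$ be the distribution of one input from a random task. For $\Psi\subseteq\Phi$, the Rademacher complexity is
\[
\Rad_n(\Psi):=\E\sup_{\phi\in\Psi}\sum_{j=1}^n\sigma_j^\top\phi(x_j)\ \ge 0,
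\]
where the $x_j\sim\mu$ and the uniform $\sigma_j\in\{\pm1\}^d$ are all independent. Xu et al.\ leave these distributions implicit. Vector signs are what their use of \citet{maurer2016} requires. Appendix~\ref{app:grouped} treats the alternative reading in which $\Rad_{Mm}$ is computed on inputs grouped by task.

\textbf{Learning Models.} Write $\Ls(\phi):=\E_{\T\sim\zeta}\Ls(\T,\phi)$. Let $\phi^*_\zeta$ minimize this average over $\Phi$, and let $\phi^*$ minimize the target loss. As usual, suprema are assumed measurable.

\begin{assumption}[Regularity]\label{ass}
Representations satisfy $\|\phi(x)\|\le R$ and heads satisfy $\|w\|\le B$. The function $\ell_u$ is $L$-Lipschitz with values in $[0,C]$.
\end{assumption}

\begin{defn}[Diversity and Consistency; \citealp{xu2024}]\label{def}
The class $\Phi$ has $\nu$-diversity, with $\nu>0$, if for all $\phi\in\Phi$ and $\T_0\subseteq\C_0$,
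\[
|\Ls(\T_0,\phi)-\Ls(\T_0,\phi^*_\zeta)|\le\frac1\nu\big[\Ls(\phi)-\Ls(\phi^*_\zeta)\big].
\]
It has $\kappa$-consistency for $\kappa:=\sup_{\T_0\subseteq\C_0}[\Ls(\T_0,\phi^*_\zeta)-\Ls(\T_0,\phi^*)]$.
\end{defn}

\textbf{Key Results.} Throughout, Assumption~\ref{ass} holds and $\Phi$ has $\nu$-diversity and $\kappa$-consistency. Fix $\alpha,\delta\in(0,1)$, and let $\phi'\in\Phi$ be any output of finetuning with
\[
\Lh(\phi')\le\epsilon_1:=\frac\alpha3\,\frac{2\epsilon_0}{1-\tau}.
\]
Set $\tilde\epsilon:=\Lp(\phi')$. Hypotheses about $\phi'$ and $\tilde\epsilon$ are random. Thus ``with probability $1-\delta$'' means that the event on which the hypotheses hold and the conclusion fails has probability at most $\delta$.

\begin{published}[\citealp{xu2024}, Theorem 3.2]
Suppose that $\Ls(\T,\phi)$ is $\tilde L$-Lipschitz in $\phi$, and that
\begin{align}
M&\ge\frac1{\epsilon_1}\Big[4\sqrt2\,\tilde L\,\Rad_M(\Phi(\tilde\epsilon))+\frac{4C^2}{\epsilon_1}\log\frac2\delta\Big],\label{eq:M}\\
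Mm&\ge\frac1{\epsilon_1}\Big[16LB\,\Rad_{Mm}(\Phi(\tilde\epsilon))+\frac{4C^2}{\epsilon_1}\log\frac2\delta\Big].\label{eq:Mm}
\end{align}
Then with probability $1-\delta$, every $\T_0\subseteq\C_0$ satisfies
\begin{equation}\label{eq:goal}
\Ls(\T_0,\phi')-\Ls(\T_0,\phi^*)\le\frac1\nu\Big[\alpha\frac{2\epsilon_0}{1-\tau}-\Ls(\phi^*_\zeta)\Big]+\kappa .
\end{equation}
\end{published}

The theorem we prove holds for every $m$ and has a single sample size condition. Its proof is in Appendix~\ref{app:proof}.

\begin{thm}[Multitask Finetuning]\label{thm:main}
Suppose that
\begin{equation}\label{eq:ours}
M\ge\frac1{\epsilon_1}\Big[2\sqrt2\,LB\,\Rad_M(\Phi(\tilde\epsilon))+\frac{4C^2}{\epsilon_1}\log\frac2\delta\Big].
\end{equation}
Then with probability $1-\delta$, every $\T_0\subseteq\C_0$ satisfies
\[
\Ls(\T_0,\phi')-\Ls(\T_0,\phi^*)\le\frac1\nu\Big[\frac52\epsilon_1+\frac{2LBR}{\sqrt m}-\Ls(\phi^*_\zeta)\Big]+\kappa .
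\]
\end{thm}

\begin{cor}[Corrected Statement]\label{cor}
The published statement holds, even without \eqref{eq:Mm}, whenever
\[
m\ge16\,(LBR/\epsilon_1)^2\qquad\text{and}\qquad\tilde L\ge LB/2 .
\]
\end{cor}

Indeed, \eqref{eq:M} then implies \eqref{eq:ours}, and $\frac52\epsilon_1+2LBR/\sqrt m\le3\epsilon_1=\alpha\frac{2\epsilon_0}{1-\tau}$. The requirement on $\tilde L$ is mild. Assumption~\ref{ass} gives $|\Ls(\T,\phi)-\Ls(\T,\psi)|\le LB\,\E_{\D_\T}\|\phi(x)-\psi(x)\|$, so the natural value is $\tilde L=LB$.

\subsection{Case Study of the Two Corrections}\label{sec:case}

Neither requirement in Corollary~\ref{cor} can be dropped. When $m$ is small, the heads can fit noise, and adding tasks does not help because every task brings a new head. When $\tilde L$ is small, \eqref{eq:M} admits representations that memorize the classes seen in finetuning, and the i.i.d.\ complexity in \eqref{eq:Mm} does not detect this.

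\begin{thm}[Necessity]\label{thm:lower}
Let $L=B=R=\nu=1$, $\kappa=0$ and $\delta=1/2$. Consider either regime:
\begin{itemize}
\item[(a)] any $m\ge2$, with $\tilde L=LB$ and $\epsilon_1$ determined by $m=\frac1{16}(LBR/\epsilon_1)^2$;
\item[(b)] any $m\ge200$, with $\tilde L=LB/32$ and $\epsilon_1=1/128$.
\end{itemize}
For every sufficiently large $M$, there is an instance with uniform $\eta$ in which, with probability at least $3/4$, an exact minimizer $\phi'$ of $\Lh$ meets all hypotheses of the published statement and violates \eqref{eq:goal}.
\end{thm}

So the constants $16$ and $1/2$ in Corollary~\ref{cor} cannot be lowered to $1/16$ and $1/32$ respectively, even if \eqref{eq:Mm} is kept. One construction gives both parts (Appendix~\ref{app:case}).

\section{Conclusions}

We showed that the finetuning guarantee of Xu et al.\ needs two corrections, and that the corrected guarantee follows from one elementary comparison. The number of tasks pays for learning the representation, and the number of samples per task pays for fitting the heads. In this guarantee, a large total sample size cannot replace the latter.

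\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

Appendix~\ref{app:limit} states the scope of our results. Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{thm:main} and uses nothing that comes after it. Appendix~\ref{app:case} gives the counterexamples, and Appendix~\ref{app:grouped} covers the alternative reading of $\Rad_{Mm}$.

\section{Limitation}\label{app:limit}

We prove a corrected theorem, since the printed one is false. The constants in the two corrections are not optimized. Like the original, our result assumes that finetuning reaches a small empirical loss. We do not examine the other theorems or the experiments of Xu et al.

\section{Deferred Proofs}\label{app:proof}

We use two classical facts.

\textbf{Khintchine's Inequality} \citep{szarek1976}. For $v\in\mathbb R^d$ and uniform $\sigma\in\{\pm1\}^d$, we have $\|v\|\le\sqrt2\,\E|\sigma^\top v|$.

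\textbf{McDiarmid's Inequality} \citep{mcdiarmid1989}. Let $F$ be a function of $n$ independent variables that changes by at most $c$ when any one of them changes. Then $\Pr\{F>\E F+r\}\le e^{-2r^2/(nc^2)}$ for $r>0$.

\subsection{A Comparison Lemma}

\begin{lem}[Comparison]\label{lem}
Let $f_t(z)$ and $g_t(z,u)$ be uniformly bounded real functions, indexed by $t$ in a nonempty set. Let $U$ be a random variable such that
\[
|f_s(z)-f_t(z)|\le\E_U|g_s(z,U)-g_t(z,U)|\qquad\text{for all }s,t,z .
\]
If $Z_1,\dots,Z_n$, copies $U_1,\dots,U_n$ of $U$, and uniform signs $\xi_1,\dots,\xi_n$ are all independent, then
\[
\E\sup_t\sum_{i=1}^n\big(\E f_t(Z_i)-f_t(Z_i)\big)\le2\,\E\sup_t\sum_{i=1}^n\xi_i\,g_t(Z_i,U_i).
\]
\end{lem}

\begin{proof}
We replace the summands on the left by $2\xi_ig_t(Z_i,U_i)$, one at a time. At step $i$, condition on all variables with other indices, and call the sum of the other summands $2b_t$. Writing $f_t=f_t(Z_i)$ and $g_t=g_t(Z_i,U_i)$, we have
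\begin{align*}
\E\sup_t\,[2b_t+\E f_t-f_t]
&\le\sup_s\,[b_s+\E f_s]+\E\sup_t\,[b_t-f_t]\\
&\le\E\sup_{s,t}\,[b_s+b_t+f_s-f_t]\\
&\le\E\sup_{s,t}\,\big[b_s+b_t+|g_s-g_t|\big]\\
&=\E\sup_s\,[b_s+g_s]+\E\sup_t\,[b_t-g_t]
\;=\;\E\sup_t\,[2b_t+2\xi_ig_t].
\end{align*}
The second line uses $\sup\E\le\E\sup$. The third uses the hypothesis and the same inequality for $\E_U$. In the fourth, the absolute value can be dropped because $s$ and $t$ can be exchanged. So no replacement decreases the expected supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $H(\phi):=\E\,h_\phi(S_1)$ be the expected training loss of $\phi$ on one random task.

\textbf{The Heads.} Fix $\phi$ and $\T$, and let $S=(x_j,y_j)_{j=1}^m\sim\D_\T^m$. Apply Lemma~\ref{lem} to $f_w=\ell(w^\top\phi(x),y)$ and $g_w=Lw^\top\phi(x)$ for $\|w\|\le B$, with constant $U$. A difference of minima is at most the supremum of the differences, so
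\[
\Ls(\T,\phi)-\E\,h_\phi(S)\le\frac{2LB}m\,\E\Big\|\sum_{j=1}^m\xi_j\phi(x_j)\Big\|\le\frac{2LBR}{\sqrt m}.
\]
The last step holds because the squared norm has mean at most $mR^2$. Averaging over $\T\sim\zeta$ gives
\begin{equation}\label{eq:heads}
\Ls(\phi)\le H(\phi)+2LBR/\sqrt m\qquad\text{for every }\phi\in\Phi .
\end{equation}

\textbf{The Representation.} Let $\Psi$ be the union of all nonempty classes $\Phi(a)$ that satisfy \eqref{eq:ours} in place of $\Phi(\tilde\epsilon)$. If there are none, there is nothing to prove. The class $\Psi$ does not depend on the finetuning data, and it contains $\phi'$ whenever \eqref{eq:ours} holds. It is the union of an increasing sequence of such classes, so monotone convergence gives
\begin{equation}\label{eq:budget}
2\sqrt2\,LB\,\Rad_M(\Psi)\le M\epsilon_1
\qquad\text{and}\qquad
4C^2\log(2/\delta)\le M\epsilon_1^2 .
\end{equation}

Let $J\in\{1,\dots,m\}$ and $\sigma\in\{\pm1\}^d$ be independent and uniform. For any sample $S$ and any $\phi,\psi\in\Psi$, Assumption~\ref{ass} and Khintchine's inequality give
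\[
|h_\phi(S)-h_\psi(S)|\le\frac{LB}m\sum_{j=1}^m\|\phi(x_j)-\psi(x_j)\|
\le\sqrt2\,LB\;\E_{J,\sigma}\big|\sigma^\top\phi(x_J)-\sigma^\top\psi(x_J)\big| .
\]
Hence Lemma~\ref{lem} applies with $Z_i=S_i$, $U=(J,\sigma)$, $f_\phi=h_\phi$ and $g_\phi=\sqrt2\,LB\,\sigma^\top\phi(x_J)$. The selected inputs, one from each task, are i.i.d.\ from $\mu$. The products $\xi_i\sigma_i$ are independent uniform sign vectors. Therefore $\Delta:=\sup_{\phi\in\Psi}[H(\phi)-\Lh(\phi)]$ satisfies
\[
\E\Delta\le\frac{2\sqrt2\,LB}{M}\,\Rad_M(\Psi)\le\epsilon_1 .
\]
Changing one $S_i$ changes $\Delta$ by at most $C/M$. By McDiarmid's inequality and \eqref{eq:budget},
\[
\Pr\{\Delta>\tfrac32\epsilon_1\}\le e^{-M\epsilon_1^2/(2C^2)}\le\delta .
\]

\textbf{The Target.} Suppose that $\Delta\le\frac32\epsilon_1$, $\phi'\in\Psi$ and $\Lh(\phi')\le\epsilon_1$. Then $H(\phi')\le\frac52\epsilon_1$. Add and subtract $\Ls(\T_0,\phi^*_\zeta)$, and apply Definition~\ref{def} and \eqref{eq:heads}:
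\begin{align*}
\Ls(\T_0,\phi')-\Ls(\T_0,\phi^*)
&\le\frac1\nu\big[\Ls(\phi')-\Ls(\phi^*_\zeta)\big]+\kappa\\
&\le\frac1\nu\Big[\frac52\epsilon_1+\frac{2LBR}{\sqrt m}-\Ls(\phi^*_\zeta)\Big]+\kappa .
\end{align*}
This holds for every $\T_0\subseteq\C_0$, which proves the theorem. \qed

\section{Case Study: Proof of Theorem~\ref{thm:lower}}\label{app:case}

\subsection{Problem Setup}

\textbf{Data and Loss.} Let $\C=\C_0=[K]$ with $\eta$ uniform, and let $N=2(Mm)^2$. Inputs are triples $(c,a,s)\in[K]\times[N]\times\{\pm1\}$. Class $c$ is uniform on the triples with first entry $c$. Let $\mathcal E$ be the event that the $Mm$ sampled values of $a$ are distinct. Then $\Pr(\mathcal E)\ge1-\binom{Mm}2/N\ge3/4$.

Fix $0<\gamma\le1/\sqrt2$ and take
\[
\ell_u(v)=\min\{2,\max\{0,\gamma-v\}\},\qquad L=B=R=1,\qquad C=2,\qquad\epsilon_1=\gamma/4 .
\]
Use contrastive pretraining, whose empirical loss is an average of values of $\ell_u$. Every model then has pretraining loss at most $\epsilon_0:=2$, and our $\epsilon_1$ corresponds to $\alpha=3\gamma(1-\tau)/16\in(0,1)$.

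\textbf{Models.} Let $e_0$, $(e_c)_{c\in[K]}$ and $(e_{c,a})_{c\in[K],a\in[N]}$ together form an orthonormal basis of $\mathbb R^d$, and put $\phi^*(c,a,s)=e_c$. Let $\Phi=\{\phi^*\}\cup\Omega$. Here $\Omega=-\Omega$ is a family, chosen below, of maps $\psi(c,a,s)=s\,u(c,a)$, where $\|u(c,a)\|\le1$ and $u(c,a)$ is orthogonal to $e_1,\dots,e_K$.

On a task with positive class $c$ and negative class $c'$, the head $(e_c-e_{c'})/\sqrt2$ gives $\phi^*$ loss $0$. Thus $\phi^*_\zeta=\phi^*$. Every $\psi\in\Omega$ has loss exactly $\gamma$ on every task. Indeed, the margin of any head has mean zero, $\ell_u(v)\ge\gamma-v$ on $[-1,1]$, and $w=0$ attains $\gamma$. It follows that $\nu=1$ and $\kappa=0$.

Since $\|\phi^*(x)-\psi(x)\|\ge1$ for all $x$, every $\tilde L\ge\gamma$ is a valid Lipschitz constant, whichever $L^p$ norm is put on $\Phi$. For $\phi'\in\Omega$, conclusion \eqref{eq:goal} reads $\gamma\le3\gamma/4$, which is false.

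It remains to choose $\Omega$ so that it contains a model with $\Lh=0$ on $\mathcal E$, and so that \eqref{eq:M} and \eqref{eq:Mm} hold. A Rademacher supremum over the symmetric family $\Omega$ is nonnegative, and $\phi^*$ contributes a sum of $n$ independent signs. Hence
\begin{equation}\label{eq:omega}
\Rad_n(\Phi(\tilde\epsilon))\le\Rad_n(\Phi)\le\Rad_n(\Omega)+\sqrt n .
\end{equation}

\subsection{Too Few Samples per Task}

Take $K=2$, $\gamma=1/\sqrt m$, $\tilde L=1$, and $\Omega=\{\pm\psi\}$ with $\psi(c,a,s)=s\,e_{c,a}$. Then $m=1/(16\epsilon_1^2)$. On $\mathcal E$, the features $\psi(x_1),\dots,\psi(x_m)$ of each task are orthonormal. The unit head $w=m^{-1/2}\sum_jy_j\psi(x_j)$ has margin $\gamma$ on all of them, so $\Lh(\psi)=0$.

By \eqref{eq:omega}, $\Rad_n(\Phi(\tilde\epsilon))\le2\sqrt n$. Both \eqref{eq:M} and \eqref{eq:Mm} therefore hold for large $M$. This proves (a).

\subsection{Too Small a Lipschitz Parameter}

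Take $K=(Mm)^2$ and $\gamma=\tilde L=1/32$. Let $\Omega$ consist of all maps $(c,a,s)\mapsto\gamma s\,v(c,a)\,e_0$, where $v$ has values in $\{-1,0,1\}$ and vanishes outside some set of at most $2M$ classes. On $\mathcal E$, put $v(c,a)=ys$ for each sampled example $((c,a,s),y)$, and $v=0$ elsewhere. The tasks involve at most $2M$ classes, so this defines a model $\phi'\in\Omega$. The head $e_0$ has margin $\gamma$ on every sampled example, so $\Lh(\phi')=0$.

Clearly $\Rad_M(\Omega)\le\gamma M$. Among $Mm$ i.i.d.\ inputs, let $Q$ count the pairs with the same class, so that $\E Q=\binom{Mm}2/K\le1$. Each member of $\Omega$ is nonzero on at most $2M+Q$ of these inputs. Thus $\Rad_{Mm}(\Omega)\le3\gamma M$. By \eqref{eq:omega}, the right sides of \eqref{eq:M} and \eqref{eq:Mm} are at most
\[
M/\sqrt2+O(\sqrt M)\qquad\text{and}\qquad192M+O(\sqrt{Mm}),
\]
with absolute implied constants. For $m\ge200$ and large $M$, both conditions hold. This proves (b). \qed

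\section{Complexity on Grouped Samples}\label{app:grouped}

One could instead read $\Rad_{Mm}$ in \eqref{eq:Mm} as the complexity on the finetuning inputs $x^i_j$ themselves:
\[
\Rad^{\mathrm{gr}}(\Psi):=\E\sup_{\phi\in\Psi}\sum_{i,j}\sigma_{ij}^\top\phi(x^i_j).
\]
Theorem~\ref{thm:main} and Corollary~\ref{cor} are unaffected, because they do not use \eqref{eq:Mm}. The published statement is still false, because the bound $2\sqrt n$ in counterexample (a) holds for arbitrary inputs. Counterexample (b) no longer applies. Under this reading we can also cover $\tilde L<LB/2$, at the price of a factor $d$ in the bound on $m$. We do not claim that this factor is necessary.

\begin{prop}
Use $\Rad^{\mathrm{gr}}$ in \eqref{eq:Mm}, and read the Lipschitz hypothesis as
\[
|\Ls(\T,\phi)-\Ls(\T,\psi)|\le\tilde L\,\E_{\D_\T}\|\phi(x)-\psi(x)\|.
\]
If $m\ge144\,d\,(LBR/\epsilon_1)^2$, then the published statement holds for every such $\tilde L$.
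\end{prop}

\begin{proof}
Let $\Psi$ be the union of the nonempty classes $\Phi(a)$ satisfying \eqref{eq:M} and \eqref{eq:Mm}. As before, we may assume that $\Psi$ is nonempty, and it then satisfies both conditions. Put
\[
\Gamma:=\sup_{\phi\in\Psi}[\Ls(\phi)-\Lh(\phi)].
\]
Adding and subtracting $\frac1M\sum_i\Ls(\T_i,\phi)$ gives $\Gamma\le\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the supremum of the deviation over tasks and $\Gamma_2$ that of the deviation within tasks.

For $\Gamma_1$, apply Lemma~\ref{lem} with $Z_i=\T_i$ and $f_\phi=\Ls(\T,\phi)$. Let $U$ consist of a sign vector $\sigma$ and an independent input $x_\T$ from each of the finitely many tasks, and take $g_\phi=\sqrt2\,\tilde L\,\sigma^\top\phi(x_\T)$. This gives $\E\Gamma_1\le2\sqrt2\,\tilde L\,\Rad_M(\Psi)/M\le\epsilon_1/2$.

For $\Gamma_2$, condition on the tasks. Apply Lemma~\ref{lem} to the independent variables $(i,x^i_j,y^i_j)$, with index $(\phi,w_1,\dots,w_M)$, $f=\ell(w_i^\top\phi(x),y)$ and $g=Lw_i^\top\phi(x)$. We obtain
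\[
\E\Gamma_2\le\frac{2L}{Mm}\,\E\sup_{\|w_i\|\le B}V(w),
\qquad
V(w):=\sup_{\phi\in\Psi}\sum_{i,j}\xi_{ij}\,w_i^\top\phi(x^i_j).
\]
A maximal $1$-separated subset of the unit sphere has at most $3^d$ points, by comparing volumes. Every unit vector has inner product at least $1/2$ with one of them. Scaling this set by $2B$ thus gives a set $A$ whose convex hull contains the ball of radius $B$. Since $V$ is convex, its supremum is at most its maximum over $A^M$.

Fix the inputs and $w\in A^M$. Corollary 4 of \citet{maurer2016} states that, for fixed points $x_k$ and $\Lambda$-Lipschitz functions $q_k:\mathbb R^d\to\mathbb R$,
\[
\E\sup_\phi\sum_k\xi_kq_k(\phi(x_k))\le\sqrt2\,\Lambda\,\E\sup_\phi\sum_k\sigma_k^\top\phi(x_k).
\]
We use it with $\Lambda=2B$ to bound $\E_\xi V(w)$. Flipping one sign changes $V(w)$ by at most $4BR$. The exponential form of McDiarmid's inequality, $\E e^{\lambda(F-\E F)}\le e^{\lambda^2nc^2/8}$, shows that $V(w)-\E_\xi V(w)$ is subgaussian with variance proxy $\rho=4B^2R^2Mm$. The maximum of at most $3^{dM}$ such variables has mean at most $\sqrt{2\rho\,dM\log3}\le3BRM\sqrt{md}$. Averaging over the inputs,
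\[
\E\Gamma_2\le\frac{4\sqrt2\,LB}{Mm}\,\Rad^{\mathrm{gr}}(\Psi)+6LBR\sqrt{d/m}\le\frac{\epsilon_1}2+\frac{\epsilon_1}2 .
\]

Thus $\E\Gamma\le\frac32\epsilon_1$. Changing one $S_i$ changes $\Gamma$ by at most $C/M$, so $\Gamma\le2\epsilon_1$ with probability at least $1-\delta$, as in Appendix~\ref{app:proof}. On this event the hypotheses give $\Ls(\phi')\le3\epsilon_1$, and Definition~\ref{def} yields \eqref{eq:goal}.
\end{proof}

\end{document}
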